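# Universal Sample Sizes of Deep Tanh Networks: Twice the Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

How many input points, fixed in advance, are needed so that the values at these points determine every function expressible by a given neural network? For a tanh network with $M$ parameters, a general theorem of Sontag shows that $2M+1$ random points suffice, while parameter counting demands only $M$. We show that the factor two is necessary. For input dimension $d\geq2$, any depth, and a last hidden layer with at least two neurons, almost every set of $n$ points determines all functions if and only if $n\geq 2M-1$. The proof computes the model rank of the difference of two networks on the hypersurface where they agree. We further prove that optimizing the points does not remove the factor. A two-layer network of width $m$ needs between $2md+1$ and $2m(d+2)+1$ points, which answers a question of Xia and Xu up to a factor $1+2/d$. A deeper network with fixed input dimension needs $(2-o(1))M$ points as its widths grow.

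**Keywords:** deep learning theory, identifiability from finite samples, model rank, universal sample size.

## 1 Introduction

A sampling theorem specifies one set of inputs whose values determine every function in a class. For a linear class of dimension $M$, the smallest such set has $M$ points. For neural networks the answer has been unknown. Xia and Xu (2025) constructed a finite set that identifies all irreducible two-layer tanh or sigmoid networks of a given width. Their set is very large, and they posed the problem of reducing and optimizing its size. A theorem of Sontag (2002) on analytic models implies that $2M+1$ generic points suffice at any depth. This leaves a factor of two above the parameter count, and it is unclear from Sontag's argument whether networks require it.

We approach this question through the model rank of Zhang, Zhang, Zhang and Bai (2024), which is the dimension of the space of tangent functions at a parameter point. They showed that it equals the number of samples needed for local linear recovery (LLR) at that point, and computed it for two-layer networks from the linear independence of neurons. We use the same quantity to prove that recovery fails. Two different networks agree on a hypersurface, and samples taken there cannot distinguish them. If the tangent functions of their difference have rank $r$ *on that hypersurface*, then a failure on $r$ samples survives every small perturbation of the samples. We show that this rank is as large as it can be.

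We make three contributions.

(i) We determine exactly how many generic samples identify all functions, for every pair of fully-connected tanh architectures with $d\geq 2$ (Theorem 2).

(ii) For two-layer networks, we determine the size of the best possible sampling set up to a factor $1+2/d$ (Theorem 3).

(iii) For three or more layers, we determine the size of the best sampling set up to a relative error $(d+14)/m$, where $m$ is the smallest hidden width (Theorem 4).

Table 1 compares these results with the optimistic sample size for LLR.

| Task | Inputs | Sample size |
|---|---|---|
| LLR of one target | best | at most $M$ (Zhang et al., 2024) |
| Uniqueness for one generic target | almost every | $M'+1$ (Cor. 1) |
| Uniqueness for all targets | almost every | $M+M'-1$ (Thm. 2) |
| All targets, two layers of width $m$ | best | from $2md+1$ to $2m(d+2)+1$ (Thm. 3) |
| All targets, deeper, hidden widths $\geq m$ | best | from $2M\left(1-\frac{d+14}{m}\right)$ to $2M-1$ (Thm. 4) |

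*Table 1: Sample sizes for $d\geq2$. Targets come from a network with $M$ parameters and are fitted by an equally wide or wider network with $M'$ parameters, whose last hidden layer has at least two neurons. In the last two rows the architectures coincide.*

## 2 Related works

Identifiability of tanh networks from their values on the whole input space was studied by Sussmann (1992) for two layers, and by Fefferman (1994) and Vlačić and Bölcskei (2021) for deep networks. Linear independence of tangent functions was proved for two layers by Fukumizu (1996) and Zhang et al. (2024). Grohs and Trödler (2026) prove it for deep tanh networks at regular parameters and apply it to stable sampling. We need independence after restriction to a hypersurface that itself depends on the weights, which does not follow from these statements. We obtain it from the functional transcendence theorem of Ax (1971).

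For finite samples, the main general tools are Sontag's theorem and the related finite witness theorem of Amir et al. (2023). Our upper bound is Sontag's argument with the redundant parameters removed. Sontag showed that $2M+1$ is optimal among all analytic systems by a specially constructed example. For tanh networks, we know of no earlier lower bound beyond the parameter count. The lower bounds are the new part of this work. Thresholds of a similar form occur in phase retrieval (Balan et al., 2006), where specially chosen measurements can beat the generic count (Vinzant, 2015). For this reason we treat generic and optimized inputs separately.

For optimized inputs we use two known ideas. The first is to derive lower bounds from the Borsuk–Ulam theorem, as in the theory of nonlinear widths (DeVore et al., 1989). The second is to project the data onto a line and divide them into blocks, as in the memorization constructions of Huang (2003) and Yun et al. (2019). Those constructions lose a constant factor in the number of weights. Since the constant is the question here, we give a version that handles one sample per weight.

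## 3 Theory of universal sampling

### 3.1 Assumptions and definitions

**Assumption.** (i) We consider fully-connected deep neural networks (DNNs) with $L\geq2$ layers and widths $m_0=d,m_1,\dots,m_{L-1},m_L=1$:
$$f^{[0]}=x,\qquad f^{[l]}=\tanh(W^{[l]}f^{[l-1]}+b^{[l]})\quad(1\leq l<L),\qquad f_\theta=W^{[L]}f^{[L-1]}+b^{[L]}.$$
The parameter count is $M=\sum_{l=1}^L(m_{l-1}+1)m_l$, and the function space is $\mathcal F=\{f_\theta\mid\theta\in\mathbb R^M\}$.

(ii) $\mathcal F'=\{g_{\theta'}\}$ is the function space of a second such DNN, with the same input dimension and $M'$ parameters. Its depth and widths may differ.

(iii) Function values are observed without noise.

The logistic sigmoid equals $(1+\tanh(z/2))/2$ and gives the same function spaces, so all results apply to it as well. We write $[k]=\{1,\dots,k\}$. "Almost every" (a.e.) refers to Lebesgue measure.

**Definition 1 (universal design).** A design is a tuple $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$. It is *universal* if any $f\in\mathcal F$ and $g\in\mathcal F'$ that agree on $X$ agree on $\mathbb R^d$.

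**Definition 2 (universal sample sizes).** $U_{\rm ae}$ is the least $n$ for which a.e. design of size $n$ is universal. $U_{\min}$ is the least $n$ for which some design of size $n$ is universal.

Adding points preserves universality, and $U_{\min}\leq U_{\rm ae}$.

### 3.2 General theory for analytic models

A design is universal exactly when no nonzero difference $f-g$ vanishes on it. We therefore study the zeros of a general model $h_\eta(x)=h(x;\eta)$ that is jointly analytic in $x\in\mathbb R^d$ and $\eta$.

**Definition 3 (restricted model rank).** For $\eta\in\mathbb R^K$ and $Z\subseteq\mathbb R^d$, let
$$\operatorname{rank}_Z(\eta)=\dim\operatorname{span}\{\partial_{\eta_k}h(\cdot;\eta)|_Z\}_{k=1}^K.$$

For $Z=\mathbb R^d$ this is the model rank of Zhang et al. (2024).

**Lemma 1 (persistent failure).** *Suppose that $h_\eta\not\equiv0$ vanishes on $Z$ and that $1\leq n\leq\operatorname{rank}_Z(\eta)$. Then there is $X\in Z^n$ such that, for every design $\tilde X$ sufficiently close to $X$, some $h_{\tilde\eta}\not\equiv0$ vanishes on $\tilde X$.*

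*Proof.* The orthogonal complement of $\{\nabla_\eta h(x;\eta)\mid x\in Z\}$ consists of the directions whose tangent function vanishes on $Z$. These gradients therefore span a space of dimension $\operatorname{rank}_Z(\eta)$. Choose $x_1,\dots,x_n\in Z$ with linearly independent gradients.

By the implicit function theorem, the equations $h(\tilde x_i;\tilde\eta)=0$, $i\in[n]$, have a solution $\tilde\eta$ that tends to $\eta$ as $\tilde X\to X$. Since $h_\eta$ is nonzero at some point, so is $h_{\tilde\eta}$ for $\tilde\eta$ near $\eta$. ∎

The next lemma is due to Sontag (2002). We include a short proof.

**Lemma 2 (generic upper bound).** *Let $\eta$ range over a second countable analytic manifold $E$ of dimension $k$, and let $n\geq k+1$. For a.e. design of size $n$, no $h_\eta\not\equiv0$ vanishes on it.*

*Proof.* Suppose that $h_\eta\not\equiv0$ vanishes on $X$. By analyticity, its order of vanishing at each $x_i$ is finite. So there are multi-indices $\alpha_i$ with
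$$\partial_x^{\alpha_i}h(x_i;\eta)=0,\qquad\nabla_x\partial_x^{\alpha_i}h(x_i;\eta)\neq0,\qquad i\in[n].$$
For fixed $\alpha_1,\dots,\alpha_n$, these conditions define a submanifold of $E\times(\mathbb R^d)^n$ of dimension $k+nd-n<nd$. Its projection to $(\mathbb R^d)^n$ has measure zero. There are countably many choices of multi-indices. ∎

## 4 Exact universal sample sizes for generic designs

### 4.1 The difference network

Let $V$ be the disjoint union of the hidden neurons of the two DNNs. Let $V_{\rm top}\subseteq V$ consist of their two last hidden layers. The parents $\operatorname{pa}(v)$ of $v\in V$ are the neurons of the preceding layer of its own DNN, or the input coordinates if $v$ lies in a first layer.

For an input coordinate $p\in[d]$, put $y_p=z_p=x_p$. For $v\in V$, put
$$z_v=b_v+\sum_{p\in\operatorname{pa}(v)}w_{vp}y_p,\qquad y_v=\tanh z_v.$$
The differences $f-g$ are exactly the functions
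$$h(x;\eta)=c+\sum_{v\in V_{\rm top}}a_vy_v(x),\qquad\eta=(w,b,a,c)\in\mathbb R^K,\quad K=M+M'-1.$$
Here $c$ is the difference of the two output biases. One case needs separate treatment, so we set
$$\iota=\begin{cases}1&\text{if both last hidden layers have width one},\\0&\text{otherwise}.\end{cases}$$

Introduce indeterminates $Y=(Y_p)_{p\in[d]\cup V}$ and the polynomial $H=c+\sum_{v\in V_{\rm top}}a_vY_v$. By the chain rule, the tangent function in the direction $\delta=(\delta w,\delta b,\delta a,\delta c)$ is $G_\delta(y(x))$, where
$$G_\delta=\delta c+\sum_{v\in V_{\rm top}}\delta a_vY_v+\sum_{v\in V}(1-Y_v^2)\gamma_v\ell_v,\qquad\ell_v=\delta b_v+\sum_{p\in\operatorname{pa}(v)}\delta w_{vp}Y_p,\tag{1}$$
and
$$\gamma_v=a_v\quad(v\in V_{\rm top}),\qquad\gamma_v=\sum_{u:\,v\in\operatorname{pa}(u)}w_{uv}(1-Y_u^2)\gamma_u\quad(v\notin V_{\rm top}).\tag{2}$$
The polynomial $\gamma_v$ involves only neurons that lie in the same DNN as $v$ and are strictly deeper than $v$.

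### 4.2 Theoretical preparation

**Lemma 3 (generic parameters).** *Let $d\geq2$ and $x_0\in\mathbb R^d$. For a.e. $(w,b,a)$ the following hold.*

*(G1) All $w_{vp}$ and $a_v$ are nonzero, and the $|a_v|$ are distinct.*

*(G2) For every nonzero $q\in\mathbb Q^{[d]\cup V}$, the vectors $\nabla_xh(x_0)$ and $\nabla_x\lambda_q(x_0)$ are linearly independent, where $\lambda_q=\sum_pq_pz_p$.*

*Proof.* (G1) is clear. For (G2) it suffices to treat one $q$. All gradients below are taken in $x$ at $x_0$. We use that a nonzero analytic function has a zero set of measure zero.

Set all first-layer weight vectors to $e_1$ in the first DNN and to $e_2$ in the second, and set all other hidden weights to one. Then $\nabla y_v$ is a positive multiple of $e_1$ or $e_2$, according to the DNN containing $v$. Hence, for a.e. $(w,b)$, every $\nabla y_p$ is nonzero and $\{\nabla y_v\}_{v\in V_{\rm top}}$ spans at least two dimensions.

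Next, $\nabla\lambda_q\neq0$ for a.e. $(w,b)$. This is clear if $q$ is supported on $[d]$. Otherwise, take a deepest $v\in V$ with $q_v\neq0$, and take $p\in\operatorname{pa}(v)$. The vector $\nabla\lambda_q$ is an affine function of $w_{vp}$ with slope $q_v\nabla y_p$, so it does not vanish identically.

For $(w,b)$ with these properties, the vectors $a$ satisfying $\sum_va_v\nabla y_v\in\mathbb R\nabla\lambda_q$ form a proper linear subspace. Fubini's theorem gives the claim. ∎

For the rest of this subsection, fix such $(w,b,a)$ and choose $c$ so that $h(x_0;\eta)=0$. By (G2), $\nabla_xh(x_0)\neq0$. Thus $h_\eta\not\equiv0$, and its zero set near $x_0$ contains an analytic graph $Z\ni x_0$ over a $(d-1)$-dimensional ball. We may take $Z$ as small as we wish.

We use the following case of Ax's theorem.

**Theorem 1 (Ax, 1971, Theorem 3).** *Let $\zeta_1,\dots,\zeta_k$ be real analytic functions on a ball, and suppose that no nontrivial rational linear combination of them is constant. If their Jacobian matrix has generic rank $r$, then*
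$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\zeta_1,\dots,\zeta_k,e^{\zeta_1},\dots,e^{\zeta_k})\geq k+r.$$

**Proposition 1 (relations among neurons on the zero set).** *A polynomial $G\in\mathbb R[Y]$ satisfies $G(y(x))=0$ for all $x\in Z$ if and only if $H$ divides $G$.*

*Proof.* Let $k=d+|V|$, and consider the $k$ functions $2z_p$ on $Z$. If some $\lambda_q$ with $q\neq0$ were constant on $Z$, its gradient at $x_0$ would be a multiple of $\nabla_xh(x_0)$, contrary to (G2). The Jacobian of these functions on $Z$ has rank $d-1$, because they include the doubled coordinates. Theorem 1 gives
$$\operatorname{trdeg}_{\mathbb R}\mathbb R\big(z_p,e^{2z_p}:p\in[d]\cup V\big)\geq k+d-1.$$
Discard the $d$ generators $e^{2x_p}$. The remaining field is $\mathbb R(y)$, since each $z_v$ is affine in $y$ and $e^{2z_v}=(1+y_v)/(1-y_v)$. Its transcendence degree is therefore at least $k-1$.

The analytic functions on $Z$ form an integral domain, so the relations among the $k$ functions $y_p|_Z$ form a prime ideal of $\mathbb R[Y]$. By the bound just proved, this ideal has height at most one. It contains the nonzero prime ideal $(H)$, and hence equals it. ∎

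**Proposition 2 (model rank on the zero set).** *Let $\mathcal K$ be the space of directions $\delta$ whose tangent function vanishes on $Z$. Then $\dim\mathcal K\leq1+\iota$, that is,*
$$\operatorname{rank}_Z(\eta)\geq K-1-\iota.$$
*Moreover, if $\delta\in\mathcal K$ and its components $(\delta w,\delta b,\delta a)$ in the first DNN vanish, then $\delta=0$.*

*Proof.* Let $\delta\in\mathcal K$. By Proposition 1, $H$ divides $G_\delta$.

Every $\gamma_v$ is a nonzero polynomial. This follows from (G1) by downward induction, because the coefficient of $Y_u^2$ in (2) is $-w_{uv}\gamma_u$.

We first show that $\ell_v=0$ for $v\notin V_{\rm top}$. Otherwise, choose such a $v$ with $\ell_v\neq0$ and of least depth in its own DNN. In (1), the terms of shallower neurons of that DNN vanish. The terms of the next layer have degree at most one in $Y_v$, and no other term except that of $v$ involves $Y_v$. The coefficient of $Y_v^2$ in $G_\delta$ is therefore $-\gamma_v\ell_v\neq0$.

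Since $H$ does not involve $Y_v$, it divides this coefficient. However, $\gamma_v\ell_v$ involves no neuron of the other DNN, whereas every nonzero multiple of $H$ does. This is a contradiction.

We are left with
$$G_\delta=\delta c+\sum_{v\in V_{\rm top}}\big(\delta a_vY_v+a_v(1-Y_v^2)\ell_v\big),$$
where no $\ell_v$ involves a variable of $V_{\rm top}$. Assign arbitrary real values to the variables outside $V_{\rm top}$. Divisibility by $H$ implies that the quadratic part factors as
$$-\sum_va_v\ell_vY_v^2=\Big(\sum_va_vY_v\Big)\Big(\sum_vt_vY_v\Big).$$
The squares give $t_v=-\ell_v$. The mixed terms then give
$$\frac{\ell_u}{a_u}+\frac{\ell_v}{a_v}=0\qquad\text{for distinct }u,v\in V_{\rm top}.\tag{3}$$
Since the assigned values were arbitrary, these are polynomial identities.

If $\iota=0$, then $|V_{\rm top}|\geq3$, and (3) forces every $\ell_v$ to vanish. Then $G_\delta$ has degree at most one, so $(\delta a,\delta c)$ is a multiple of $(a,c)$. Thus $\dim\mathcal K\leq1$.

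If $\iota=1$, write $V_{\rm top}=\{u,v\}$. By (3), $\ell_u=a_u\ell$ and $\ell_v=-a_v\ell$ for a polynomial $\ell$. Hence $G_\delta=\delta c+\delta a_uY_u+\delta a_vY_v+\ell R$, where
$$R=a_u^2(1-Y_u^2)-a_v^2(1-Y_v^2)\equiv a_u^2-a_v^2+c(a_uY_u-a_vY_v)\pmod H.$$
The last expression is a multiple of $H$ only if $c=0$ and $a_u^2=a_v^2$, which (G1) excludes. If $\ell$ were nonconstant, subtracting two specializations of $G_\delta$ would show that $H$ divides $R$. So $\ell$ is a constant. When this constant is zero, $(\delta a,\delta c)$ is again a multiple of $(a,c)$. Thus $\dim\mathcal K\leq2$.

Finally, suppose that the components of $\delta$ in the first DNN vanish. Then (3) gives $\ell_v=0$ for all $v$, so $(\delta a,\delta c)$ is a multiple of $(a,c)$. The multiple is zero, since $\delta a_v=0\neq a_v$ in the first DNN. ∎

### 4.3 Universal sample size estimates

**Theorem 2 (exact universal sample size).** *For any two tanh DNNs with input dimension $d\geq2$,*
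$$U_{\rm ae}=M+M'-1-\iota.$$
*For every smaller $n\geq1$ and every nonempty open $\Omega\subseteq\mathbb R^d$, there is a nonempty open set of non-universal designs in $\Omega^n$. In particular, for a single architecture with $m_{L-1}\geq2$, we have $U_{\rm ae}=2M-1$.*

*Proof.* If $h_\eta\not\equiv0$, then $(a,c)\neq0$. Rescaling $(a,c)$ to unit length does not change the zero set and leaves a parameter manifold of dimension $K-1$. Lemma 2 gives $U_{\rm ae}\leq K$.

If $\iota=1$, one more parameter can be removed. Write $V_{\rm top}=\{u,v\}$, $P=z_u-b_u$ and $Q=z_v-b_v$. Then
$$(1+e^{2z_u})(1+e^{2z_v})\,h=\alpha_0+\alpha_1e^{2P}+\alpha_2e^{2Q}+\alpha_3e^{2P+2Q}.$$
The five parameters $a_u,a_v,c,b_u,b_v$ enter the right-hand side only through $\alpha\in\mathbb R^4$. Normalizing $\alpha$ and applying Lemma 2 to this model gives $U_{\rm ae}\leq K-1$.

For the lower bound, take $x_0\in\Omega$ and $Z\subseteq\Omega$ as in Section 4.2. By Proposition 2, Lemma 1 applies to every $n\leq K-1-\iota$. ∎

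Thus, for independent inputs with a density that is positive on some open set, universality has probability one exactly from this sample size on. The same rank computation also settles the case of a single target.

**Corollary 1 (sample size for one target).** *Let $d\geq2$. For a.e. $\theta\in\mathbb R^M$, the following holds if and only if $n\geq M'+1$: for a.e. design $X$ of size $n$, every $g\in\mathcal F'$ that agrees with $f_\theta$ on $X$ equals $f_\theta$.*

*Proof.* Consider the model $\theta'\mapsto f_\theta-g_{\theta'}$. Sufficiency is Lemma 2.

By Fubini's theorem, for a.e. $\theta$ there is $\theta'$ such that (G1) and (G2) hold. Adjust the output bias of $\theta'$ so that the difference vanishes at $x_0$. By the last assertion of Proposition 2, this model has restricted rank $M'$ on $Z$. Lemma 1 gives necessity. ∎

Zhang et al. (2024) proved that widening a DNN never increases the optimistic sample size. For almost sure global uniqueness, Corollary 1 shows that each added parameter costs exactly one sample.

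**Remark 1 (one-dimensional inputs).** The upper bound in Theorem 2 also holds for $d=1$, but equality can fail. For two networks with one hidden neuron each, suppose that $h'$ has a zero but does not vanish identically. Its zeros then solve an equation $\cosh(wx+b)=C\cosh(w'x+b')$ with $C>0$. Descartes' rule for exponential sums allows at most two solutions. Hence any four distinct points are universal, whereas the formula would give six.

## 5 Lower bounds for arbitrary designs

Theorem 2 leaves open the possibility that a carefully chosen design is much smaller than a generic one. We now bound the possible saving. In this section the two architectures coincide and $d\geq1$, so that $U_{\min}\leq2M-1$.

### 5.1 Two-layer networks

**Theorem 3 (best designs for two-layer networks).** *For a two-layer tanh network of width $m$,*
$$2md+1\leq U_{\min}\leq2m(d+2)+1.$$
*For a DNN of any depth, $U_{\min}\geq2m_1d+1$.*

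*Proof.* The upper bound is $2M-1$ with $M=m(d+2)+1$.

For $j\in[2m]$ and $v\in\mathbb R^d$, define
$$\psi_j(x;v)=\|v\|\tanh\Big(\frac{j\,v^{\rm T}x}{\|v\|}\Big),\qquad\psi_j(x;0)=0.$$
This is continuous and odd in $v$. Put $h(x)=c+\sum_{j=1}^{2m}\psi_j(x;v_j)$.

For a design of size $n\leq2md$, the map $(c,v_1,\dots,v_{2m})\mapsto(h(x_i))_{i=1}^n$ is a continuous odd map from the unit sphere of $\mathbb R^{2md+1}$ to $\mathbb R^n$. By the Borsuk–Ulam theorem it has a zero. The corresponding $h$ is a difference of two width-$m$ networks and vanishes on the design.

It remains to show that $h\not\equiv0$. The functions $\tanh(w_j^{\rm T}x)$ are linearly independent whenever the $w_j$ are nonzero and distinct up to sign (Sussmann, 1992; Zhang et al., 2024). Our weights $jv_j/\|v_j\|$ have distinct positive norms. If $h\equiv0$, then $c=h(0)=0$, and independence forces every $v_j$ to vanish. This is impossible on the unit sphere.

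For a deeper DNN, let $\Phi$ be the $(L-2)$-fold iterate of $\tanh$. Then $\mathcal F$ contains $\Phi\circ f$ for every two-layer network $f$ of width $m_1$. Since $\Phi$ is injective, a universal design for the DNN is also universal for these two-layer networks. ∎

**Remark 2 (irreducible networks).** The two-layer lower bound persists if both networks must be irreducible of width exactly $m$. List the nonzero neurons of $h$. If there are fewer than $m$, pad the list to length $m$ with new neurons of coefficient zero, keeping all weights nonzero and distinct up to sign. Give the first $m$ neurons of the list to $f$ and the last $m$ to $g$. For each shared neuron, write its coefficient as a difference of two nonzero numbers. Assigning the constant $c$ to $f$ then gives irreducible networks with $f-g=h$.

### 5.2 Deep networks

Let $L\geq3$ and suppose that all hidden widths are at least four. Put $k_0=0$ and $k_l=m_l-3$ for $l\in[L-1]$. Let $\varsigma=(1+\tanh)/2$ and $s=e^{\rm T}x$ for a fixed $e\in\mathbb R^d$.

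**Definition 4 (skip network).** Layer $l\in[L-1]$ of a skip network consists of units $u_{l,1},\dots,u_{l,k_l}$ and $\chi_l$. Each unit is $\varsigma$ applied to an affine function of $s$ and the units of layer $l-1$. The output is $\sum_lo_l$, where $o_l$ is a linear combination of the units of layer $l$.

**Lemma 4 (embedding of skip networks).** *Suppose that the parameters of a skip network depend continuously on $\xi$ in a compact set. On any finite set of inputs, its outputs can be approximated uniformly in $\xi$ by DNNs in $\mathcal F$ whose parameters depend continuously on $\xi$.*

*Proof.* In layer $l$, use $k_l+1$ neurons for the units, each of which is an affine function of one tanh neuron. Use the remaining two neurons to carry $s$ and the partial output:
$$p_1=\tanh(\varepsilon s),\quad p_l=\tanh(p_{l-1}),\qquad q_1=0,\quad q_l=\tanh(q_{l-1}+\varepsilon o_{l-1}).$$
In layer $l\geq2$, replace $s$ by $p_{l-1}/\varepsilon$. Take $q_{L-1}/\varepsilon+o_{L-1}$ as the output. Since $\tanh(\varepsilon r)/\varepsilon\to r$ uniformly for bounded $r$, induction on the layer gives uniform convergence as $\varepsilon\to0$. ∎

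In the next construction, each layer selects the thresholds used by the following layer.

**Proposition 3 (one sample per weight).** *Let the real numbers*
$$s_{l,g,i},\qquad2\leq l\leq L-1,\quad0\leq g<k_{l-1},\quad i\in[k_l],$$
*increase strictly in lexicographic order. Let $B_l$ be the block of those with first index $l$, and let $B_-$ be a finite set of numbers smaller than all of them.*

*There are skip networks, depending continuously on $t>0$ and on controls $\xi_{l,g,i}\in[-1,1]$, for which the functions*
$$E_l=\sum_{j=1}^{k_l}(-1)^{j-1}u_{l,j}-\tfrac12\chi_l,\qquad2\leq l\leq L-1,$$
*satisfy $|E_l|\leq m_l$ everywhere. As $t\to\infty$, uniformly in $\xi$:*

*(a) $E_l(s)\to0$ for $s\in B_-$ and for $s\in B_{l'}$ with $l'<l$;*

*(b) $E_l(s_{l,g,i})\to\frac12(-1)^{i-1}\tanh\xi_{l,g,i}$.*

*Proof.* Choose $\rho>0$ so that all the given numbers are at least $2\rho$ apart. For $l\leq L-2$ and $j\in[k_l]$, define the separator
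$$r_{l,j}=s_{l+1,\,j-1,\,k_{l+1}}+\rho.$$
Choose each $r_{L-1,j}$ larger than all the given numbers. For $l\in[L-1]$, $j\in[k_l]$ and $0\leq g\leq k_{l-1}$, define the thresholds
$$\tau_{l,j,g}=\begin{cases}s_{l,g,j}-\xi_{l,g,j}/t,&g<k_{l-1},\\r_{l,j},&g=k_{l-1}.\end{cases}$$
The units are
$$u_{l,j}=\varsigma\big(t(s-T_{l,j})\big),\qquad T_{l,j}=\tau_{l,j,0}+\sum_{g=1}^{k_{l-1}}(\tau_{l,j,g}-\tau_{l,j,g-1})u_{l-1,g},$$
together with $\chi_l=\varsigma(t(s-s_{l,0,1}+\rho))$ for $l\geq2$. The unit $\chi_1$ is unused. All units lie in $(0,1)$, so $|E_l|\leq m_l$.

Write $\approx$ for equality up to an error that is exponentially small in $t$, uniformly in $\xi$. Such errors remain exponentially small when multiplied by $t$. Say that a layer is *in state $g$* if its first $g$ units $u_{l,j}$ are $\approx1$ and the others are $\approx0$. When layer $l-1$ is in state $g$, the sum defining $T_{l,j}$ telescopes to $T_{l,j}\approx\tau_{l,j,g}$.

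Fix $s=s_{\lambda,g,i}$ and follow it through the layers.

*Layers before $\lambda$.* In the first layer, $T_{1,j}=r_{1,j}$. Suppose that $T_{l,j}\approx r_{l,j}$ for all $j$, with $l\leq\lambda-2$. Then $s$ exceeds all these separators, so layer $l$ is in state $k_l$ and $T_{l+1,j}\approx r_{l+1,j}$. By induction, $T_{\lambda-1,j}\approx r_{\lambda-1,j}$. Since $s>r_{\lambda-1,j}$ exactly when $j\leq g$, layer $\lambda-1$ is in state $g$.

*Layer $\lambda$.* We now have $t(s-T_{\lambda,j})\approx t(s_{\lambda,g,i}-s_{\lambda,g,j})+\xi_{\lambda,g,j}$. Therefore
$$u_{\lambda,j}\approx1\quad(j<i),\qquad u_{\lambda,i}\approx\varsigma(\xi_{\lambda,g,i}),\qquad u_{\lambda,j}\approx0\quad(j>i).$$
Also $\chi_\lambda\approx1$. Thus $E_\lambda\approx\varsigma(\xi_{\lambda,g,i})-\frac12$ for odd $i$, and $E_\lambda\approx\frac12-\varsigma(\xi_{\lambda,g,i})$ for even $i$. This proves (b).

*Layers after $\lambda$.* For large $t$, every threshold $\tau$ of these layers is at least $s+\rho$. Up to an exponentially small error, $T_{\lambda+1,j}$ is a convex combination of $\tau_{\lambda+1,j,i-1}$ and $\tau_{\lambda+1,j,i}$. Hence layer $\lambda+1$ is in state $0$, and so is every later layer. Moreover, $\chi_l\approx0$ for $l>\lambda$. This proves (a) on the blocks.

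Finally, for large $t$ a point of $B_-$ lies at least $\rho$ below every threshold. All layers are then in state $0$, and $\chi_l\approx0$ for all $l\geq2$. ∎

**Theorem 4 (best designs for deep networks).** *Let $L\geq3$. Let $m\geq4$ be the smallest hidden width and $N$ the number of hidden neurons. Then*
$$2M-1\;\geq\;U_{\min}\;\geq\;2\sum_{l=2}^{L-1}(m_{l-1}-3)(m_l-3)\;\geq\;2M-2dm_1-14N\;\geq\;2M\Big(1-\frac{d+14}{m}\Big).$$

*Proof.* Put $n_*=2\sum_{l=2}^{L-1}k_{l-1}k_l$, and let $X$ be a design of size less than $n_*$. Enlarge its set of points to a set $X_*$ of exactly $n_*$ distinct points. Choose $e$ so that their projections $s=e^{\rm T}x$ are distinct.

Apply Proposition 3 once to the smaller half of the projections. Apply it again to the larger half, with the smaller half as $B_-$. This gives two skip networks and one control $\xi_x$ for each $x\in X_*$. List the blocks of both networks from left to right as $C_1,\dots,C_J$, with associated functions $E^{(1)},\dots,E^{(J)}$.

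Let $\Lambda=1+20\max_{l\in[L-1]}m_l$. The function $\sum_\nu\Lambda^\nu E^{(\nu)}$ is a difference of two skip networks. At a point of $C_\nu$, after division by $\Lambda^\nu$, the terms with smaller index contribute at most $1/20$ in absolute value. The terms with larger index tend to zero by (a).

Choose $t$ large and then apply Lemma 4. By (b), we obtain continuous families $f_\xi,g_\xi\in\mathcal F$ and nonzero constants $\kappa_x=\pm\Lambda^{-\nu}$ such that
$$\Big|\kappa_x\big(f_\xi(x)-g_\xi(x)\big)-\tfrac12\tanh\xi_x\Big|\leq\tfrac1{10}\qquad\text{for all }x\in X_*,\ \xi\in[-1,1]^{X_*}.$$
Since $\frac12\tanh1>0.38$, the quantity $\kappa_x(f_\xi(x)-g_\xi(x))$ exceeds $1/4$ on the face $\xi_x=1$ and is below $-1/4$ on the face $\xi_x=-1$. By the Poincaré–Miranda theorem, these quantities jointly attain every vector in $[-\frac14,\frac14]^{X_*}$.

Choose a vector that is zero on $X$ and nonzero at an added point. The resulting $f_\xi$ and $g_\xi$ are different functions that agree on $X$. Hence $U_{\min}\geq n_*$.

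For the remaining inequalities, put $S=\sum_{l=2}^{L-1}m_{l-1}m_l$, so that $M=dm_1+S+m_{L-1}+N+1$. Then
$$\frac{n_*}{2}=S-3(2N-m_1-m_{L-1})+9(L-2)\geq M-dm_1-7N.$$
Finally, $M\geq S\geq mN/2$ and $M\geq m_1m_2\geq m_1m$. ∎

**Corollary 2 (twice the parameter count).** *The ratio $U_{\min}/M$ tends to $2$ in each of the following regimes.*

*(i) $L=2$ and $d\to\infty$, with arbitrary width.*

*(ii) $L\geq3$, $d$ is fixed, and the smallest hidden width tends to infinity, with arbitrary depth.*

*(iii) $d=m_1=\dots=m_{L-1}$, and both this width and the depth tend to infinity.*

*Proof.* Part (i) follows from Theorem 3, and part (ii) from Theorem 4. For (iii), use Theorem 4 together with $dm_1\leq M/(L-1)$ and $N\leq2M/m$. ∎

## 6 Conclusion

We have determined how many generic samples identify all functions of a tanh DNN with $d\geq2$. The answer is $2M-1$, or $2M-2$ when the last hidden layer has a single neuron. The lower bound comes from the model rank of a difference network restricted to its zero set. Optimizing the design saves only a vanishing fraction of the samples for two-layer networks in high dimension and for wide deep networks.

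Our results on optimized designs are asymptotic, and three problems remain open: (i) the exact value of $U_{\min}$, including its leading constant for two-layer networks with fixed $d$; (ii) whether $U_{\min}/M\to2$ when the first layer and the remaining layers each hold a fixed positive fraction of the parameters; (iii) the exact value of $U_{\rm ae}$ for $d=1$ and for other analytic activations.
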